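# Selection effects in separable principal component scores with applications to change-point tests for fMRI data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image time series are often reduced to a few components by separable principal component analysis, and the same data are then tested for change-points. The usual justification is that the estimated components converge. This is implausible in functional magnetic resonance imaging (fMRI), where the spectrum is flat and voxels far outnumber scans. Here it is asked instead how much the estimation of the components alters the distribution of the scores. For Gaussian images with spatial and temporal dependence, it is shown that, given all the directional covariance matrices, every projection of the data is close to the same projection of an independent scan. No eigengap or consistency is needed. For $n$ images with $M$ voxels, longest side $N$ and short-range correlation, the error is of order $N/\sqrt{nM}$. For an entire score series it is of order $N/\sqrt M$ in total variation. Both rates are attained by the standard procedure. Epidemic change-point tests therefore keep their null limits at any resolution for square or cubic images. The total variation error vanishes for cubic images, even with a fixed number of scans, but not for square ones.

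## 1. Introduction

Resting state fMRI produces a few hundred serially correlated images, each with about $10^5$ voxels. To test such data for stationarity, Aston and Kirch (2012a) estimate one covariance matrix for each spatial direction, take tensor products of the leading eigenvectors, and apply a CUSUM statistic to the resulting scores. The data are thus used both to choose the projection and to test it, a practice with well-known dangers in neuroimaging [Kriegeskorte et al. (2009)]. The danger is real for ordinary principal components, which can turn stationary autocorrelated noise into slow oscillations [Shinn (2023)].

In functional change-point analysis the double use of the data is justified by showing that the estimated eigenfunctions converge, which requires distinct eigenvalues [Berkes et al. (2009), Hörmann and Kokoszka (2010), Aston and Kirch (2012b)]. However, Aston and Kirch (2012a) report that their first 1000 eigenvalues explain only about 5% of the variation. Two alternative justifications are known. Aston and Kirch (2014) allow any dimension but require the projection to be independent of the data. Läuter (1996) and Läuter, Glimm and Kropf (1998) obtain exact tests for any projection computed from the total sums of products, but they need the data to be invariant under rotations of the time axis, which serial correlation destroys. Random matrix results for tensor unfoldings [Lebeau, Chatelain and Couillet (2024)] concern the recovery of a signal in white noise.

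We therefore ask how far the scores are from those that would be obtained with components estimated from an independent scan. This amounts to describing a Gaussian array given all of its directional covariance matrices. Conditioning white noise on its length or on one Gram matrix is classical [Diaconis and Freedman (1987), Diaconis, Eaton and Lauritzen (1992), Jiang (2006)], and rests on the conditional law being uniform on a sphere or a Stiefel manifold. Concentration under one further quadratic constraint is studied by Müller, Gross and Eisert (2011). In our problem there are of order $N^2$ noncommuting quadratic constraints and in general no such symmetry. We are not aware of earlier approximations in this situation.

Three results are obtained. The first, in Section 3.1, couples the data with a copy that is independent of the directional covariances and is close to the data in every direction at once. The second, in Sections 3.2 and 3.3, is a total variation bound, with matching lower bounds for the procedure of Aston and Kirch. The last, in Section 4, gives the null limits of their test statistics with no assumption on the estimated components. Section 2 sets out the model. All proofs are in the supplementary material that follows the conclusions.

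## 2. Separable projections for image time series

### 2.1. Directional covariances and scores

Let $X_t=\mu+Y_t$, $t=1,\dots,n$, be images on an $N_1\times\dots\times N_k$ grid with a constant mean $\mu$. Put $M=N_1\cdots N_k$ and $N=\max_iN_i$. The centered series $X_t-\bar X_n$ has $\nu=n-1\ge1$ degrees of freedom in time. Writing it in an orthonormal basis of time contrasts gives an array

$$\mathbf X\in\mathbb R^{\nu}\otimes\mathbb R^{N_1}\otimes\dots\otimes\mathbb R^{N_k}=\mathbb R^D,\qquad D=\nu M .$$

Section 3 applies unchanged to residuals from any fixed trend regression, with $\nu$ the residual degrees of freedom.

For $x\in\mathbb R^D$, let $x_{(i)}$ be the $N_i\times(D/N_i)$ matrix whose rows are indexed by direction $i$. The directional covariances, and the information in them, are

$$\widehat c_i=\frac{N_i}{nM}\,\mathbf X_{(i)}\mathbf X_{(i)}^T,\qquad \mathcal F=\sigma(\widehat c_1,\dots,\widehat c_k).$$

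Separable principal components are tensor products of eigenvectors of the $\widehat c_i$. We allow more, namely any $\mathcal F$-measurable $M\times d$ matrix $\widehat V$ of full column rank. The components may thus be reordered, rotated, smoothed or chosen by inspecting the $\widehat c_i$. The scores are $\widehat\eta_t=\widehat V^TX_t$, and the centered scores are equivalent to $(I_\nu\otimes\widehat V^T)\mathbf X$. The case $k=1$ is ordinary principal component analysis.

### 2.2. Dependence in space and time

**Assumption A.** The vector $(Y_1,\dots,Y_n)$ is centered Gaussian. Its covariance matrix lies between $\kappa^{-1}I_n\otimes\Psi$ and $\kappa I_n\otimes\Psi$, where $\kappa\geq1$ and $\Psi=\Psi_1\otimes\dots\otimes\Psi_k$ with positive definite $\Psi_i$.

The covariance itself need not be separable, either in space or between space and time. The $\Psi_i$ may have tied eigenvalues and any condition numbers, and they need not be known. Let $\Sigma$ be the covariance matrix of $\mathbf X$, and define

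$$M_*=\frac{\operatorname{tr}\Psi^2}{\|\Psi\|^2},\qquad \varepsilon^2=\frac{N(N+\log n)}{\nu M_*}. \tag{2.1}$$

Here $M_*\le M$ is an effective number of voxels. It is of order $M$ for a stationary field whose correlation extends over a bounded number of voxels. In that case $\varepsilon\asymp N/\sqrt{nM}$ whenever $N\ge\log n$.

Throughout, the positive constants $\varepsilon_0,c,C$ depend only on $k$ and $\kappa$.

## 3. Some statistical properties of the scores

### 3.1. Comparison with an independent scan

**Theorem 3.1.** *Let Assumption A hold and $\varepsilon\le\varepsilon_0$. Then $\mathbf X$ can be constructed jointly with an array $\mathbf X^*\sim N(0,\Sigma)$ that is independent of $\mathcal F$ and satisfies*

$$\mathrm E\sup_{b:\ b^T\Sigma b\le1}\mathrm E\big[\langle b,\mathbf X-\mathbf X^*\rangle^4\,\big|\,\mathcal F\big]\le C\varepsilon^4 .$$

The supremum is taken after $\mathcal F$ has been observed. Hence no direction in space and time that can be found from the directional covariances separates $\mathbf X$ from $\mathbf X^*$ by more than $C\varepsilon$ standard deviations in $L^4$. The sensitivity of eigenvectors to perturbations plays no role.

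To prove this, we let the data evolve by a diffusion that preserves their distribution and keeps every $\widehat c_i$ fixed. We compare it with an unconstrained diffusion driven by the same noise. The main step shows that the force which maintains the constraints is $C\varepsilon$-Lipschitz along each constraint surface, outside a set of small probability.

### 3.2. Approximation in total variation

**Theorem 3.2.** *Under Assumption A, every $\mathcal F$-measurable $m\times D$ matrix $B$ satisfies*

$$\mathrm E\,d_{TV}\big(\mathcal L(B\mathbf X\mid\mathcal F),\,N(0,B\Sigma B^T)\big)\le C\varepsilon\sqrt m .$$

Taking $B=I_\nu\otimes\widehat V^T$, so that $m=\nu d$, gives the following.

**Corollary 3.1.** *Under Assumption A, consider any test, possibly randomized, that is computed from the $\widehat c_i$ and the $d$ centered score series. Its rejection probability changes by at most*

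$$C\sqrt{d\,N(N+\log n)/M_*}$$

*if the $\widehat c_i$ and $\widehat V$ are taken from an independent copy of the data.*

This covers block bootstrap calibration, data-driven bandwidths and the removal of estimated change-points, without a separate analysis of each.

### 3.3. Sharpness and the number of spatial directions

Both rates are attained by the leading separable principal component.

**Theorem 3.3.** *Let $\Sigma=I_D$ and $\Psi=I_M$, with $N\ge\max(2,\log n)$ and $\varepsilon\le\varepsilon_0$. Let $\widehat v$ be the tensor product of leading unit eigenvectors of $\widehat c_1,\dots,\widehat c_k$, and put $Z=(I_\nu\otimes\widehat v^T)\mathbf X$. Then*

$$\mathrm E|Z|^2\ge\nu(1+c\varepsilon),\qquad d_{TV}\big(\mathcal L(Z),N(0,I_\nu)\big)\ge c\min(1,\varepsilon\sqrt\nu).$$

By the first inequality, every coupling as in Theorem 3.1 has an error of order at least $\varepsilon$ in some coordinate of $Z$. For white noise on a grid with equal sides $N$, under the conditions of Theorem 3.3, the exact orders are therefore as follows.

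| Directions | Error in one standardized contrast | Total variation error of one score series |
|---|---|---|
| $k=1$ | $\sqrt{N/n}$ | $1$ |
| $k=2$ | $1/\sqrt n$ | $1$ |
| $k=3$ | $1/\sqrt{nN}$ | $1/\sqrt N$ |

Higher resolution is harmful for ordinary principal components, neutral for planar images and helpful for volumes.

## 4. Change-point testing

### 4.1. Test statistics and asymptotic evaluation

Let $\mathbf S(j_1,j_2)=\sum_{j_1<t\le j_2}(\widehat\eta_t-\bar\eta)$, where $\bar\eta$ is the mean score. The epidemic change statistics of Aston and Kirch (2012a) are

$$T_n^{(A)}=\frac1{n^3}\sum_{j_1<j_2}\mathbf S(j_1,j_2)^T\widehat\Omega^{-1}\mathbf S(j_1,j_2),\qquad T_n^{(B)}=\max_{j_1<j_2}\frac1n\mathbf S(j_1,j_2)^T\widehat\Omega^{-1}\mathbf S(j_1,j_2).$$

We take $\widehat\Omega$ to be the Bartlett estimator of the long-run covariance of the scores, with integer bandwidth $q$.

**Assumption B.** The series $Y_t$ is centered, stationary and Gaussian. With $\Psi$ as above, its autocovariances $\Gamma(h)$ satisfy

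$$\sum_h(1+|h|)\,\|\Psi^{-1/2}\Gamma(h)\Psi^{-1/2}\|\le\kappa,\qquad \sum_h\Gamma(h)e^{-\mathrm ih\lambda}\ge\kappa^{-1}\Psi\quad\text{for all }\lambda .$$

By the spectral representation, Assumption B implies Assumption A.

**Theorem 4.1.** *Let Assumption B hold with $k,\kappa,d$ fixed, while the grid and the covariances may change with $n$. Suppose that $n\to\infty$, $q\to\infty$, $q/n\to0$ and $\varepsilon\to0$. Then, for every $\mathcal F$-measurable choice of $\widehat V$,*

$$T_n^{(A)}\xrightarrow{\mathcal L}\sum_{l\le d}\iint_{0\le x<y\le1}(B_l(x)-B_l(y))^2\,dx\,dy,\qquad T_n^{(B)}\xrightarrow{\mathcal L}\sup_{0\le x<y\le1}\sum_{l\le d}(B_l(x)-B_l(y))^2,$$

*where the $B_l$ are independent Brownian bridges.*

If $k\ge2$, the sides are of comparable length and $M_*\asymp M$, then $\varepsilon\to0$ holds automatically. The number of voxels is then unrestricted, and $\widehat V$ need not converge.

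### 4.2. Practical aspects for the connectome data

The connectome scans analyzed by Aston and Kirch have $n=225$, a $64\times64\times33$ grid and a cubic trend removed. In the most favorable case, $M_*=M$, formula (2.1) gives $\varepsilon\approx0.012$. For ordinary principal components it gives $\varepsilon\approx25$.

The total variation rate $\varepsilon\sqrt{\nu d}$ is about $0.18$ for one component and $1.5$ for 64 components. Theorem 3.1 is therefore the more relevant statement at this resolution. These figures indicate orders of magnitude only, as the constants are not explicit.

## 5. Conclusions

Separable principal components were introduced into fMRI change-point analysis mainly for computational reasons. The results above give a statistical reason for using them, with three implications.

- Under the null hypothesis, the directional covariances may be used freely to choose a projection whenever $\varepsilon$ is small.
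- A flat spectrum prevents consistent estimation of the components, but it increases $M_*$ and so improves our bounds on the selection effect.
- The number of spatial directions matters. On balanced grids, three are needed for the selection to become undetectable from the scores.

The results concern Gaussian data with a constant mean. Theorem 3.3 shows that the two approximations are optimal in the flat case. It does not show that $\varepsilon\to0$ is necessary for a particular studentized test, or that (2.1) is optimal for rapidly decaying spectra.

## Supplementary material: proofs

We write $x\lesssim y$ for $x\le Cy$, and assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is decreased finitely many times. The Euclidean, operator, Hilbert–Schmidt and $L^p$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_p$. Standard Gaussian measure is $\gamma$. Standard facts on nets and Gaussian matrices are taken from Vershynin (2018).

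Rescale so that $\|\Psi_i\|=1$, and put $L=N+\log n$ and $r=\nu M_*/N$. Then

$$\varepsilon^2=L/r,\qquad r\le D\le e^{kL},\qquad D^{-1/2}\le\varepsilon .$$

### S.1. Directional covariances as quadratic forms

Let $\xi=\Sigma^{-1/2}\mathbf X\sim\gamma$ and $R=(I_\nu\otimes\Psi)^{-1/2}\Sigma^{1/2}$. The singular values of $R$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $\Lambda_i$ be the tensor product of $I_\nu$ and the $\Psi_j$ with $j\ne i$, and put

$$r_i=\operatorname{tr}\Lambda_i^2\ge r,\qquad \mathcal A_i(A)=r_i^{-1/2}A\otimes\Lambda_i ,$$

where $A$ acts on direction $i$. The form $\xi^TR^T\mathcal A_i(A)R\xi$ is a constant multiple of $\operatorname{tr}(\Psi_i^{-1/2}A\Psi_i^{-1/2}\widehat c_i)$.

Let $Q_1,\dots,Q_p$ be a Hilbert–Schmidt orthonormal basis of the space of matrices $R^T\sum_i\mathcal A_i(A_i)R$ with symmetric $A_i$. Define

$$F(x)=(x^TQ_\alpha x)_{\alpha\le p},\qquad Q(\theta)=\sum_\alpha\theta_\alpha Q_\alpha,\qquad J(x)=(Q_1x,\dots,Q_px).$$

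Then $\mathcal F=\sigma(F(\xi))$. We will often use $J(h)\theta=Q(\theta)h$ and $J(h)^Tu=J(u)^Th$.

All the $\mathcal A_i(\Psi_i)$ are proportional. Hence we can write $Q(\theta)=R^T\sum_i\mathcal A_i(A_i(\theta))R$, where $A_i(\theta)$ is linear in $\theta$ and $\operatorname{tr}(A_i(\theta)\Psi_i)=0$ for $i\ge2$. The terms $\mathcal A_i(A_i(\theta))$ are then orthogonal, so that

$$\sum_i\|A_i(\theta)\|_{HS}^2\asymp|\theta|^2. \tag{S.1}$$

**Lemma S.1.** *(a) For all $\theta$ and $h$,*

$$\|Q(\theta)\|\lesssim r^{-1/2}\max_i\|A_i(\theta)\|,\qquad \|J(h)\|\lesssim r^{-1/2}|h|,\qquad \|J(h)\|_{HS}\lesssim\varepsilon|h| .$$

*(b) Let $s(x)=\min_{|\theta|=1}|J(x)\theta|$. There is $s_0\gtrsim1$ with $\mathrm P(s(\xi)\le3s_0)\le e^{-cr}$.*

*Proof.* (a) The first bound is immediate, and the second follows from it and (S.1). Summing over matrix units shows that the map $A\mapsto\mathcal A_i(A)y$ has squared Hilbert–Schmidt norm at most $N_i|y|^2/r_i$. With (S.1), this gives the third bound.

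(b) Let $y=R\xi$, and let $\mathcal A$ range over the sums $\sum_i\mathcal A_i(A_i)$ of unit Hilbert–Schmidt norm, decomposed orthogonally as above. Then $\mathrm E|\mathcal Ay|^2\ge\kappa^{-1}$. For an independent copy $y'$, we have

$$|\mathcal Ay|^2-|\mathcal Ay'|^2=\langle\mathcal A(y+y'),\mathcal A(y-y')\rangle,$$

and $y+y'$ is independent of $y-y'$. Jensen's inequality and $\operatorname{cov}(y)\le\kappa I$ therefore give

$$\mathrm E\sup_{\mathcal A}\big||\mathcal Ay|^2-\mathrm E|\mathcal Ay|^2\big|\le2\kappa\sum_{i,j}\mathrm ET_{ij},\qquad T_{ij}=\sup_{\|A\|_{HS},\|A'\|_{HS}\le1}|\langle\mathcal A_i(A)g,\mathcal A_j(A')g'\rangle|,$$

where $g,g'$ are independent standard Gaussian arrays.

For $i=j$, we have $T_{ii}\le r_i^{-1}\|g_{(i)}\Lambda_i^2g_{(i)}'^T\|$. Two applications of Chevet's inequality give

$$\mathrm ET_{ii}\lesssim r_i^{-1}\sqrt N(\sqrt{r_i}+\sqrt N)\lesssim\varepsilon .$$

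For $i\ne j$, diagonalize the product of the factors other than $\Psi_i$ and $\Psi_j$, including $I_\nu$. Let $w_t\le1$ be its squared eigenvalues, so that $\sum_tw_t=r_ir_j/(\nu M_*)$. Slicing $g,g'$ into $N_i\times N_j$ matrices $g_t,g_t'$ gives

$$T_{ij}\le(r_ir_j)^{-1/2}\|\mathcal T\|,\qquad \mathcal T=\sum_tw_t\,g_t\otimes g_t'.$$

We bound $\|\mathcal T\|$ by the argument of Pisier (2014), which Franks et al. (2021) use for the tensor normal model. For $\mathbf t=(t_1,\dots,t_{2N})$, put

$$m(\mathbf t)=\mathrm E\operatorname{tr}(g_{t_1}g_{t_2}^T\cdots g_{t_{2N-1}}g_{t_{2N}}^T),\qquad w_{\mathbf t}=\prod_lw_{t_l}.$$

By Wick's formula, $0\le m(\mathbf t)\le m_0:=\mathrm E\operatorname{tr}(g_1g_1^T)^N\le(CN)^N$. Since $\sum_tw_tg_t$ has the law of $|w|g_1$,

$$\mathrm E\operatorname{tr}(\mathcal T\mathcal T^T)^N=\sum_{\mathbf t}w_{\mathbf t}m(\mathbf t)^2\le m_0\sum_{\mathbf t}w_{\mathbf t}m(\mathbf t)=|w|^{2N}m_0^2 .$$

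Thus $\mathrm E\|\mathcal T\|\lesssim|w|N$. As $|w|^2\le\sum_tw_t$, we get $\mathrm ET_{ij}\lesssim N/\sqrt{\nu M_*}\le\varepsilon$.

For small $\varepsilon_0$, the median of $s(\xi)$ is therefore bounded below by a positive constant. By (a), $s$ is $Cr^{-1/2}$-Lipschitz, and Gaussian concentration proves (b). ∎

### S.2. The force that maintains the constraints

On the open set $\mathcal O=\{s>s_0\}$, put $K=J^TJ$, $U=JK^{-1}$ and $P=UJ^T$. Then $\|U\|\le1/s_0$, and $P$ is the orthogonal projection onto the normal space of the level set of $F$.

A prime denotes evaluation at a second point $x'\in\mathcal O$. With $E=J(x-x')$, we have the usual identities for pseudo-inverses [Wedin (1973)]:

$$U-U'=(I-P')EK^{-1}-U'E^TU,\qquad P-P'=UE^T(I-P')+(I-P)EU'^T .$$

Lemma S.1(a) now gives, for all $x,x'\in\mathcal O$,

$$\|U-U'\|+\|P-P'\|\lesssim r^{-1/2}|x-x'|,\qquad \|U-U'\|_{HS}+\|P-P'\|_{HS}\lesssim\varepsilon|x-x'| . \tag{S.2}$$

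For fixed $\theta$ and $u$, the same identities give the Jacobian matrices

$$\nabla(U\theta)=(I-P)Q(K^{-1}\theta)-UJ(U\theta)^T,\qquad \nabla(Pu)=UJ((I-P)u)^T+(I-P)Q(U^Tu). \tag{S.3}$$

Since $\|Q(\theta)\|_{HS}=|\theta|$ and $U^Tu=U^TPu$, it follows that

$$\|\nabla(U\theta)\|_{HS}\lesssim|\theta|,\qquad \|\nabla(Pu)\|_{HS}\lesssim\varepsilon|u|+|Pu| . \tag{S.4}$$

For a vector field $V$, let $\delta V=\langle x,V\rangle-\operatorname{div}V$. Define $a(x)\in\mathbb R^p$ and $H(x)\in\mathbb R^D$ by

$$\langle a,\theta\rangle=\delta(U\theta),\qquad \langle H,u\rangle=\delta(Pu).$$

Up to normalization, $a$ is the local mean force of constrained molecular dynamics [Ciccotti, Lelièvre and Vanden-Eijnden (2008)]. The function $a$ is even and $H$ is odd. By (S.4), $|H|\lesssim|x|+\sqrt D$. The product rule gives

$$\delta(PV)=\langle H,V\rangle-\operatorname{tr}(P\nabla V). \tag{S.5}$$

Apply the product rule also to $Pu=\sum_\alpha\langle Q_\alpha u,x\rangle Ue_\alpha$, and apply (S.5) to $V=Q_\alpha x=PV$. This gives

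$$H=Q(a)x-\rho,\qquad J^TH=F+\tau, \tag{S.6}$$

where $\rho=\sum_\alpha Q_\alpha Ue_\alpha$ and $\tau_\alpha=\operatorname{tr}(Q_\alpha P)-\operatorname{tr}Q_\alpha$. We have $\langle\rho,u\rangle=\operatorname{tr}(J(u)^TU)$, and the $Q_\alpha$ are orthonormal. Hence (S.2) yields

$$|\rho-\rho'|+|\tau-\tau'|\lesssim\varepsilon|x-x'| . \tag{S.7}$$

**Lemma S.2.** *For a suitable $C_1\lesssim1$, the symmetric set*

$$\mathcal G=\{x:\ s(x)\ge3s_0,\ \ |x|\le2\sqrt D,\ \ \|Q(a)\|\le C_1\varepsilon,\ \ \|J(H)\|\le C_1\varepsilon\}$$

*satisfies $\gamma(\mathcal G^c)\le D^{-8}$.*

*Proof.* The first two conditions fail with probability at most $2e^{-cr}=2e^{-cL/\varepsilon^2}$. Since $D\le e^{kL}$, it suffices to show that each of the others fails on $\mathcal O$ with probability at most $e^{-AL}$, for a prescribed large constant $A$.

*Step 1: two exponential inequalities.* We use the change of variables of Ramer (1974). Let $V$ be $C^1$ and $\frac12$-Lipschitz on $\mathcal O$. Then $x\mapsto x-V(x)$ is injective on $\mathcal O$, and

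$$\log\det(I-\nabla V)\ge-\operatorname{div}V-\|\nabla V\|_{HS}^2 .$$

The image of $\mathcal O$ has Gaussian measure at most one, so

$$\int_{\mathcal O}\exp\big(\delta V-\tfrac12|V|^2-\|\nabla V\|_{HS}^2\big)\,d\gamma\le1 .$$

By (S.2), this applies to $U\theta$ and to $Pu$ whenever $|\theta|,|u|\le c_1\sqrt r$, for a small constant $c_1$. With (S.4), we obtain

$$\int_{\mathcal O}e^{\langle a,\theta\rangle}\,d\gamma\le e^{C|\theta|^2},\qquad \int_{\mathcal O}e^{\langle H,u\rangle-C|Pu|^2}\,d\gamma\le e^{CL}. \tag{S.8}$$

*Step 2: the bound on $Q(a)$.* For a unit vector $v$, (S.1) gives $v^TA_i(a)v=\langle a,\theta_v\rangle$ with a fixed vector $|\theta_v|\lesssim1$. We may take $\theta=\pm\sqrt L\,\theta_v$ in (S.8), because $\sqrt L=\varepsilon\sqrt r$. Thus

$$\gamma\big(\mathcal O\cap\{|v^TA_i(a)v|>t\sqrt L\}\big)\le2e^{(C-t)L}.$$

A union bound over a $\frac14$-net of at most $9^N$ points gives $\|A_i(a)\|\lesssim\sqrt L$ with the required probability. Lemma S.1(a) then gives $\|Q(a)\|\lesssim\varepsilon$.

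*Step 3: the bound on $J(H)$.* By (S.1),

$$\|J(H)\|\lesssim\max_ir_i^{-1/2}\|(RH)_{(i)}\Lambda_i\|\lesssim\max_i\sup_{|v|=1}|\Phi_{i,v}H|,\qquad \Phi_{i,v}=(\kappa r_i)^{-1/2}(v^T\otimes\Lambda_i)R .$$

Each $\Phi=\Phi_{i,v}$ satisfies $\|\Phi\|_{HS}\le1$ and $\|\Phi\|\le r^{-1/2}$. By another net argument, it is enough to show for a fixed $\Phi$ that $|\Phi H|\lesssim\varepsilon$ on $\mathcal O$, except with probability $2e^{-A'L}$. Here $A'$ is a large constant.

By Lemma S.1(a), $\|\Phi J(\xi)\|_{HS}$ has mean $\lesssim\varepsilon$ and is $C\varepsilon r^{-1/2}$-Lipschitz in $\xi$. Since $P=JU^T$, we have $\|\Phi P\|_{HS}\lesssim\varepsilon$ on $\mathcal O$, except with probability $e^{-A'L}$.

Next, we average (S.8) over $u=t\Phi^Tg$ with $t=c_1\sqrt r/3$, as in PAC-Bayesian arguments [Catoni and Giulini (2017)]. By Fubini's theorem and Markov's inequality, on $\mathcal O$ and except with probability $e^{-A'L}$,

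$$\int_{|\Phi^Tg|\le3}\exp\big(t\langle\Phi H,g\rangle-Ct^2|P\Phi^Tg|^2\big)\,\gamma(dg)\le e^{(C+A')L}.$$

Fix a point where both bounds hold and $\Phi H\ne0$. The symmetric set

$$\mathcal S=\{g:\ |\Phi^Tg|\le2,\ |P\Phi^Tg|\le2\|\Phi P\|_{HS}\}$$

has Gaussian measure at least $1/2$. Let $z=\sqrt L\,\Phi H/|\Phi H|$, so that $|\Phi^Tz|\le\varepsilon$. On $\mathcal S+z$ we have $|\Phi^Tg|\le3$ and $t^2|P\Phi^Tg|^2\lesssim L$.

Restrict the integral to $\mathcal S+z$, shift by $z$, and use the symmetry of $\mathcal S$. This bounds the integral below by $\frac12\exp(t\sqrt L\,|\Phi H|-CL)$. Hence $|\Phi H|\lesssim\sqrt L/t\lesssim\varepsilon$. ∎

**Lemma S.3.** *For all $x,x'\in\mathcal G$, we have $|H-H'|\lesssim\varepsilon|x-x'|+|F-F'|$.*

*Proof.* The vector $Q(a-a')x$ lies in the range of $J$. The two identities in (S.6) therefore give

$$(I-P)(H-H')=(I-P)\big[Q(a')(x-x')-(\rho-\rho')\big],$$

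$$P(H-H')=U\big[F-F'+\tau-\tau'-J(H')^T(x-x')\big].$$

Now use (S.7) and the definition of $\mathcal G$. ∎

This estimate holds for every pair of points in $\mathcal G$. No path between them is needed, so the nonconvexity of the level sets does not matter.

### S.3. Concentration on the level sets

*The constrained diffusion.* Choose a smooth function $0\le\chi\le1$ with $|\nabla\chi|\lesssim1$ that equals one near $\mathcal G$ and is supported in $\mathcal O\cap\{|x|<4\sqrt D\}$. This is possible because $s$ is $C$-Lipschitz. Put

$$\sigma=\chi(I-P),\qquad \beta=\chi^2(H-x)+2\chi(I-P)\nabla\chi .$$

Let $W$ be a Brownian motion independent of $\xi_0\sim\gamma$, and solve

$$d\xi_t=\beta(\xi_t)\,dt+\sqrt2\,\sigma(\xi_t)\,dW_t .$$

The coefficients are smooth and compactly supported. By (S.5), the generator is $\phi\mapsto-\delta(\sigma^2\nabla\phi)$, so $\gamma$ is invariant. Since $\sigma\nabla F_\alpha=0$, Itô's formula gives $F(\xi_t)=F(\xi_0)$.

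Let $\gamma_f$ be the law of $\xi$ given $F(\xi)=f$. For almost every $f$, the process conditioned on $F(\xi_0)=f$ thus has law $\gamma_f$ at all times. We write $\|\cdot\|_{4,f}$ for the $L^4$ norm under this conditioning.

*A globally contracting diffusion.* By Lemma S.3, $H$ is a $C$-Lipschitz function of $(\varepsilon x,F(x))$ on $\mathcal G$. Extend it to $\mathbb R^{D+p}$ by Kirszbraun's theorem, and take the part that is odd in $x$. Similarly, extend $P$ from $\mathcal G$ in Hilbert–Schmidt norm, project onto the convex set of symmetric matrices between $0$ and $I$, and take the even part. Finally, convolve both in $x$ with a smooth even probability density supported in $\{|x|\le1/D\}$.

This gives functions $\widetilde H(x,f)$ and $\widetilde P(x)$ that are smooth and $C\varepsilon$-Lipschitz in $x$, the second in Hilbert–Schmidt norm. They are odd and even in $x$ respectively, and $0\le\widetilde P\le I$. Define

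$$e(x)=|\beta(x)+x-\widetilde H(x,F(x))|+\|\sigma(x)-I+\widetilde P(x)\|_{HS}+1_{\mathcal G^c}(x).$$

We have $e\lesssim1/D$ on $\mathcal G$, and $e\lesssim|x|+\sqrt D$ everywhere. Hölder's inequality and Lemma S.2 give

$$\|e(\xi)\|_4\lesssim D^{-1/2}\le\varepsilon . \tag{S.9}$$

**Lemma S.4.** *There is a function $\Xi\ge1$ with $\|\Xi(F(\xi))\|_4\lesssim1$ such that, for almost every $f$, every odd 1-Lipschitz function $\phi:\mathbb R^D\to\mathbb R$ satisfies $\|\phi(\xi)\|_{4,f}\le\Xi(f)$.*

*Proof.* We derive concentration from synchronous coupling, as in Djellout, Guillin and Wu (2004). For fixed $f$, consider

$$d\zeta_t=(-\zeta_t+\widetilde H(\zeta_t,f))\,dt+\sqrt2\,(I-\widetilde P(\zeta_t))\,dW_t .$$

For two solutions with the same $W$, the mean squared distance has derivative at most $-2+C\varepsilon\le-1$ times itself. Hence $u_t(x)=\mathrm E[\phi(\zeta_t)\mid\zeta_0=x]$ is $e^{-t/2}$-Lipschitz.

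Now start at $\zeta_0=0$. The law of $\zeta_T$ is symmetric, so $u_T(0)=0$. After smoothing $\phi$, Itô's formula gives

$$\phi(\zeta_T)=\sqrt2\int_0^T\big\langle(I-\widetilde P(\zeta_t))\nabla u_{T-t}(\zeta_t),\,dW_t\big\rangle .$$

The quadratic variation is at most 2. Thus $\|\phi(\zeta_T)\|_4\lesssim1$, uniformly in $f$, $T$ and $\phi$.

Take $f=F(\xi_0)$ and drive $\xi_t$ and $\zeta_t$ by the same $W$. Put $\Delta_t=\xi_t-\zeta_t$. Its drift differs from $-\Delta_t$ by at most $C\varepsilon|\Delta_t|+e(\xi_t)$. Its diffusion matrix has Hilbert–Schmidt norm at most $\sqrt2$ times the same quantity. Itô's formula and Young's inequality give

$$\frac d{dt}\mathrm E|\Delta_t|^4\le-\mathrm E|\Delta_t|^4+C\,\mathrm Ee(\xi_t)^4 .$$

By (S.9), $\mathrm E|\Delta_T|^4\lesssim1$ for a sufficiently large $T$. Given $f$, the law of $\xi_T$ is $\gamma_f$. We may therefore take $\Xi(f)=C+\|\Delta_T\|_{4,f}$. ∎

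We shall use the following consequence of Minkowski's inequality. If a random vector $\zeta$ satisfies $\|\langle b,\zeta\rangle\|_{4,f}\le t|b|$ for all $b$, then

$$\|\Phi\zeta\|_{4,f}\le t\,\|\Phi\|_{HS}\quad\text{for every linear map }\Phi . \tag{S.10}$$

### S.4. Proof of Theorem 3.1

Let $d\zeta_t^*=-\zeta_t^*\,dt+\sqrt2\,dW_t$, with $\zeta_0^*\sim\gamma$ independent of $(\xi_0,W)$. Take $T=\log D$. Then $\zeta_T^*\sim\gamma$ is independent of $F(\xi_T)=F(\xi_0)$, and

$$\xi_T-\zeta_T^*=e^{-T}(\xi_0-\zeta_0^*)+\int_0^Te^{t-T}(\beta(\xi_t)+\xi_t)\,dt+\sqrt2\int_0^Te^{t-T}(\sigma(\xi_t)-I)\,dW_t .$$

Fix $f$ and a unit vector $b$. The function $\langle b,\widetilde H(\cdot,f)\rangle$ is odd and $C\varepsilon$-Lipschitz. Lemma S.4 therefore gives

$$\|\langle b,\beta(\xi_t)+\xi_t\rangle\|_{4,f}\lesssim\varepsilon\,\Xi(f)+\|e(\xi)\|_{4,f}.$$

Also, $|(\sigma(x)-I)b|\lesssim|J(b)^Tx|+e(x)$. By Lemma S.4, (S.10) and Lemma S.1(a), the same bound holds for $\|(\sigma(\xi_t)-I)b\|_{4,f}$. The inequalities of Minkowski and Burkholder–Davis–Gundy now give

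$$\sup_{|b|=1}\|\langle b,\xi_T-\zeta_T^*\rangle\|_{4,f}\lesssim D^{-1}\|\xi_0-\zeta_0^*\|_{4,f}+\varepsilon\,\Xi(f)+\|e(\xi)\|_{4,f}.$$

By (S.9), the right side has $L^4$ norm $\lesssim\varepsilon$ over $f$. Put $\mathbf X=\Sigma^{1/2}\xi_T$ and $\mathbf X^*=\Sigma^{1/2}\zeta_T^*$. ∎

From now on, $(\xi,\xi^*)$ denotes the pair $(\xi_T,\zeta_T^*)$.

### S.5. Proof of Theorem 3.2

We may assume $\varepsilon\sqrt m\le\varepsilon_0$, as otherwise the bound is trivial. After whitening, and enlarging the row space if necessary, it suffices to treat $Z=B\xi$ with $BB^T=I_m$.

*Step 1: conditional integration by parts.* Let $V=\chi(I-P)V_0$ with $V_0\in C^1(\mathcal O)$. For smooth $\varphi$, we have $\delta(\varphi(F)V)=\varphi(F)\,\delta V$, and this has mean zero. Hence

$$\int\delta V\,d\gamma_f=0 \tag{S.11}$$

for almost every $f$. By separability, the null set can be chosen independently of $V_0$. Fix such an $f$, so that $B$ is a constant matrix.

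*Step 2: choice of the field.* Let $h:\mathbb R^m\to[-1,1]$ be smooth with compact support, and let $\mathsf T_t$ be the Ornstein–Uhlenbeck semigroup. As is standard in Stein's method, $g=\int_0^\infty\nabla\mathsf T_th\,dt$ satisfies

$$\langle z,g(z)\rangle-\operatorname{div}g(z)=h(z)-\gamma(h),\qquad |g|\le\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}=\frac\pi2 .$$

Put $S=BPB^T$ and $\varsigma=(\operatorname{tr}S)^{1/2}=\|BP\|_{HS}$. Then $\varsigma\lesssim\|BJ\|_{HS}$ and $\|BU\|_{HS}\lesssim\varsigma$. Let $\psi=\chi\,\psi_0(\varsigma^2)$, where $0\le\psi_0\le1$ is smooth, equals one on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$. By (S.2),

$$|\nabla\psi|\lesssim\varepsilon+1_{\mathcal G^c},\qquad 1-\psi\lesssim\|BJ\|_{HS}+1_{\mathcal G^c}.$$

On the support of $\psi$, define

$$u=(I-S)^{-1}g(Z),\qquad y=(I-P)B^Tu,\qquad \theta=U^TB^Tu .$$

All three have norm $\lesssim1$. We apply (S.11) to $V=\psi y$.

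*Step 3: the divergence.* By (S.5),

$$\delta V=\psi\big[\langle u,Z-BH\rangle-\operatorname{tr}\big(\nabla u\,(I-P)B^T\big)\big]-\langle\nabla\psi,y\rangle .$$

Since $u=g(Z)+Su$ and $PB^Tu=Q(\theta)x$,

$$\langle u,Z\rangle=\langle g(Z),Z\rangle+\langle BQ(\theta)x,Bx\rangle .$$

By (S.3),

$$\nabla u=(I-S)^{-1}\big[\nabla g(Z)B+BUJ(y)^T+B(I-P)Q(\theta)\big].$$

We evaluate the trace term by term.

- The first term contributes $\operatorname{div}g(Z)$, because $B(I-P)B^T=I-S$.
- The second is bounded by $C\|BU\|_{HS}\|J(y)\|_{HS}\lesssim\varepsilon$.
- The third contributes $\operatorname{tr}(Q(\theta)\Pi)$, where $\Pi=(I-P)B^T(I-S)^{-1}B(I-P)$.

The matrix $\Pi$ is an orthogonal projection of rank $m$, and $B\Pi B^T=I-S$. Hence $\|\Pi-B^TB\|_{HS}^2=2\varsigma^2$, and the third contribution equals $\operatorname{tr}(BQ(\theta)B^T)+O(\varsigma)$.

Define $w(x)\in\mathbb R^p$ by $w_\alpha(x)=\langle BQ_\alpha x,Bx\rangle-\operatorname{tr}(BQ_\alpha B^T)$. Collecting terms gives

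$$\big|\delta V-(h(Z)-\gamma(h))\big|\lesssim|w|+\chi|BH|+\|BJ\|_{HS}+\varepsilon+1_{\mathcal G^c}.$$

The right side does not involve $h$. By (S.11), its $\gamma_f$-integral bounds the conditional total variation distance, up to a constant.

*Step 4: expectations.* The linear map $x\mapsto BJ(x)$ has squared Hilbert–Schmidt norm

$$\sum_\alpha\|BQ_\alpha\|_{HS}^2\lesssim m\varepsilon^2 .$$

Lemma S.4 and (S.10) thus give $\big\|\|BJ(\xi)\|_{HS}\big\|_2\lesssim\varepsilon\sqrt m$. They also give $\mathrm E|B\widetilde H(\xi,F(\xi))|\lesssim\varepsilon\sqrt m$. Moreover,

$$\chi|BH|\lesssim|B\widetilde H|+D^{-1}+\sqrt D\,1_{\mathcal G^c},$$

so that $\mathrm E[\chi|BH|]\lesssim\varepsilon\sqrt m$.

Since $\xi^*$ is standard Gaussian given $\mathcal F$,

$$\mathrm E|w(\xi^*)|^2\le2\,\mathrm E\sum_\alpha\|BQ_\alpha\|_{HS}^2\lesssim m\varepsilon^2 .$$

Finally,

$$w(\xi)-w(\xi^*)=(BJ(\xi))^TB(\xi-\xi^*)+(BJ(\xi-\xi^*))^TB\xi^* .$$

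By Theorem 3.1, (S.10) and the Cauchy–Schwarz inequality, each term has expected norm $\lesssim m\varepsilon^2\le\varepsilon\sqrt m$. ∎

### S.6. Proof of Theorem 3.3

Here $\mathbf X=\xi$ and $r=\nu M/N$. Let $\lambda_{i,1}>\lambda_{i,2}>\cdots$ and $v_{i,j}$ be the eigenvalues and eigenvectors of $x_{(i)}x_{(i)}^T$. Let $P_i=v_{i,1}v_{i,1}^T$ act on direction $i$, and put $V(x)=P_1\cdots P_kx$. Then $\langle x,V\rangle=|Z|^2$.

Put $E_{ij}=v_{i,1}v_{i,j}^T+v_{i,j}v_{i,1}^T$. First-order perturbation theory gives the derivative in direction $h$ as

$$\partial_hP_i=\sum_{j\ge2}\frac{\langle h,E_{ij}x\rangle}{\lambda_{i,1}-\lambda_{i,j}}\,E_{ij}.$$

Since $E_{ij}^2\ge P_i$, it follows that

$$\operatorname{div}V=\nu+\sum_i\sum_{j\ge2}\frac{\big|E_{ij}\prod_{l\ne i}P_l\,x\big|^2}{\lambda_{i,1}-\lambda_{i,j}}\ge\nu+\frac{(N-1)|Z|^2}{\varrho},$$

where $\varrho$ is the largest minus the smallest eigenvalue for a longest direction.

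We claim that $\mathrm E\,\delta V=0$. For $N_i\ge2$, the Wishart eigenvalue density contains the factor $g_i=\lambda_{i,1}-\lambda_{i,2}$. Also $|x|^2=\sum_j\lambda_{i,j}$, so $\mathrm E[|\xi|^2/g_i]<\infty$. Multiply $V$ by Lipschitz cutoffs that vanish for $g_i\le t/2$ and equal one for $g_i\ge t$. The additional terms in the divergence are at most $C\sum_i|x|^2g_i^{-1}1_{\{g_i\le t\}}$, and their expectation vanishes as $t\to0$. This proves the claim.

Let $Z^*=(I_\nu\otimes\widehat v^T)\xi^*$, which is standard Gaussian. Theorem 3.1 and (S.10) give $\|Z-Z^*\|_4\lesssim\varepsilon\sqrt\nu$, and hence $\mathrm E|Z|\gtrsim\sqrt\nu$. The usual Wishart bound gives $\mathrm E\varrho\lesssim\sqrt{Nr}$. By the Cauchy–Schwarz inequality and $L\le2N$,

$$\mathrm E|Z|^2-\nu\ge(N-1)\frac{(\mathrm E|Z|)^2}{\mathrm E\varrho}\gtrsim\nu\sqrt{N/r}\gtrsim\nu\varepsilon .$$

This is the first assertion.

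For the second, put $\omega=\varepsilon\sqrt\nu$ and $G=(|Z|^2-\nu)/\sqrt\nu$, and define $G^*$ from $Z^*$ in the same way. The preceding bounds give

$$\mathrm E(G-G^*)\ge c\omega,\qquad \|G-G^*\|_2\le C\omega,\qquad \|G^*\|_2=\sqrt2 .$$

Let $\pi$ be truncation to $[-t,t]$. The function $z-\pi(z)$ is 1-Lipschitz and vanishes on that interval. Therefore

$$\mathrm E\pi(G)-\mathrm E\pi(G^*)\ge c\omega-C\omega\,\mathrm P\big(\max(|G|,|G^*|)>t\big)^{1/2}\ge c\omega-C'\omega(1+\omega)/t .$$

Take $t=2C'(1+\omega)/c$. The left side is at most $2t\,d_{TV}(\mathcal L(Z),\mathcal L(Z^*))$, so this distance is $\gtrsim\omega/(1+\omega)$. ∎

### S.7. Proof of Theorem 4.1

Constants may now also depend on $d$. The statistics are invariant under invertible linear maps of the scores. We may therefore assume $\widehat V^T\sum_h\Gamma(h)\widehat V=I_d$, which implies $\widehat V^T\Psi\widehat V\le\kappa I_d$.

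First compute the scores from $\mathbf X^*$. Given $\mathcal F$, they are the centered values of a stationary Gaussian sequence in $\mathbb R^d$. Its long-run covariance is $I_d$, and its autocovariances $\Gamma^*(h)$ satisfy $\sum_h(1+|h|)\|\Gamma^*(h)\|\le\kappa^2$. The covariances of the normalized partial sums thus converge uniformly over this class, and Gaussian fourth moments give tightness. The Bartlett estimator $\widehat\Omega^*$ has bias $O(1/q+q/n)$ and variance $O(q/n)$, again uniformly. The stated limits therefore hold for $\mathbf X^*$.

Let $e_t$ be the difference between the centered scores of $\mathbf X$ and of $\mathbf X^*$. For every interval $I$, Theorem 3.1 gives

$$\Big\|\sum_{t\in I}e_t\Big\|_4\lesssim\varepsilon\sqrt{|I|}. \tag{S.12}$$

Decomposing partial sums into dyadic intervals, we obtain

$$\Big\|\max_{j\le n}\Big|\sum_{t\le j}e_t\Big|\Big\|_4\lesssim\sum_{l\ge0}2^{l/4}\,\varepsilon\sqrt{n2^{-l}}\lesssim\varepsilon\sqrt n .$$

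For $u\in\mathbb R^d$, the Bartlett estimator can be written as

$$u^T\widehat\Omega u=\frac1{nq}\sum_j\Big(\sum_{j<t\le j+q,\ 1\le t\le n}u^T(\widehat\eta_t-\bar\eta)\Big)^2 .$$

Its square root is a seminorm of the centered scores. The triangle inequality and (S.12) give

$$(u^T\widehat\Omega u)^{1/2}-(u^T\widehat\Omega^*u)^{1/2}=O_P(\varepsilon).$$

By polarization, $\widehat\Omega\to I_d$ in probability. Since $\varepsilon\to0$, the statistics computed from $\mathbf X$ and from $\mathbf X^*$ differ by $o_P(1)$. ∎
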